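# God's number of the LRX coset graph: the exact formula and the longest binary strings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vertices of the LRX coset graph are the binary strings with $n/2$ zeros and $n/2$ ones. The moves are the two cyclic shifts and the exchange of the first two letters. From exhaustive search up to $n=42$, Chervov et al. conjectured that the largest distance from the sorted string is $\frac3{16}n^2-\frac n4+2-\frac{n\bmod 4}{8}$ for even $n\ge6$. We prove this formula, using their computation only for $n=6,8$. When $4\mid n$ and $n\ge12$, we find all strings at the largest distance: there are exactly $2F_{n/4}$, where $F_k$ is the $k$-th Fibonacci number. We also show that the distance of every vertex is within $n+1$ of three times its necklace swap distance. This gives the limit law of the growth distribution and disproves the conjecture that it is Gumbel.

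## 1. Introduction

### 1.1. Broader context

A pathfinding method, whether learned or designed by hand, produces upper bounds on distances. To know how far it can be improved one needs lower bounds, and beyond the reach of breadth-first search these have to be proved. The CayleyPy paper [1] proposes two benchmarks with the same three moves: sorting permutations and sorting binary strings. We determine the best possible worst-case solution length for the second benchmark, with equally many zeros and ones.

### 1.2. Present case study: the LRX coset graph

**The graph.** Throughout, $n=2m\ge6$, and a *string* has $m$ zeros and $m$ ones. The moves $L$ and $R$ shift a string cyclically to the left and to the right, and $X$ exchanges its first two letters. Let $\operatorname{len}(x)$ be the least number of moves that take $x$ to $e=0^m1^m$. *God's number* is $d_n=\max_x\operatorname{len}(x)$. Put
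$$M=\frac{3m^2}{4}-\frac m2=\frac{3n^2}{16}-\frac n4 .$$
The fractional part of $M$ is $0$ for even $m$ and $1/4$ for odd $m$.

**The conjectures.** Three conjectures on this graph appear in [1, §6.2].

1. God's number equals $\lfloor M\rfloor+2$.
2. The strings $c_n=1^{n_0}0^{n_1}1^{n_2}0^{n_3}$, with $n_i=\lfloor (n+i)/4\rfloor$, have length $d_n-O(n)$.
3. The growth distribution, that is, the law of $\operatorname{len}(x)$ for uniform $x$, is asymptotically Gumbel.

That paper also tabulates the numbers of longest strings and leaves their structure open.

### 1.3. Mathematical contributions

**God's number.** The first conjecture holds.

**Theorem 1.** *For every even $n\ge6$,*
$$d_n=\frac3{16}n^2-\frac n4+2-\frac{n\bmod4}{8}.$$
*For $n\ge10$ the alternating string $0101\ldots01$ attains this value.*

We prove the upper bound for $n\ge6$ and the lower bound for $n\ge10$. The values $d_6=7$ and $d_8=12$ are taken from [1, §6.2].

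**The longest elements.** Let $\mathcal W_k$ be the set of words of length $k$ that are concatenations of the blocks $10$ and $1100$. Let $F_1=F_2=1$.

**Theorem 2.** *Let $4\mid n$ and $n\ge12$. The strings at distance $d_n$ from $e$ are exactly*
$$R(ww),\quad w\in\mathcal W_m,\qquad\text{and}\qquad R(000\,w\,110100\,w\,111),\quad w\in\mathcal W_{m-6}.$$
*Their number is $2F_{n/4}$.*

For $n=12,16,\dots,32$ this gives $4,6,10,16,26,42$, in agreement with the computation in [1].

**Three moves per swap.** Write $x$ around a circle. Let $\mu(x)$ be the least number of exchanges of neighbouring letters, performed anywhere on the circle, that gather the ones into a single block.

**Theorem 3.** *Every string satisfies $3\mu(x)-n\le\operatorname{len}(x)\le3\mu(x)+n+1$. In particular, $\operatorname{len}(c_n)\ge3\lfloor n/4\rfloor^2-n=d_n-O(n)$.*

**Growth.** The third conjecture is false. Let $\beta$ be a standard Brownian bridge, extended with period $1$, and put
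$$Y(\theta)=\int_\theta^{\theta+1/2}\big(\beta(t)-\beta(t+\tfrac12)\big)\,dt .$$

**Theorem 4.** *For a uniform string $x$, as $n\to\infty$ through even values,*
$$\frac{\operatorname{len}(x)-\frac3{16}n^2}{n^{3/2}}\longrightarrow-\frac32\max_\theta Y(\theta)$$
*in distribution and with all moments. No affine normalization of $\operatorname{len}(x)$ converges to a Gumbel law.*

Thus the mean length has leading coefficient $3/16$, whereas the quadratic fit in [1] gives $0.1591$.

### 1.4. Review: sorting on a circle

**The LRX Cayley graph.** For permutations, [1] places the diameter between $n(n-1)/2-n/2-1$ and $n(n-1)/2+3n$, and Antiufeev [3] gives the lower bound $n(n-1)/2$. The lower bound in [1] charges two moves per swap, since consecutive swaps must be separated by a shift. For binary strings this yields only about $n^2/8$. We know of no earlier proof of the coefficient $3/16$. Theorem 1 also confirms an instance of the quasi-polynomiality conjectured in [2].

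**Free shifts.** When only swaps are counted, worst cases for distinct labels were determined by Zubov [4], Adin, Alon and Roichman [5], and van Zuylen et al. [6]. The quantity $\mu$ is a special case of Toussaint's necklace swap distance; see [7, 8].

**Methods.** Encoding binary strings by lattice paths, with swaps acting as corner flips, is standard; see for example [9]. Sorting two arcs of the circle separately is used for reflections in [3]. Our lower bounds use functions that drop by at most one per move, that is, subsolutions of the Bellman equation discussed in [1]. The work lies in finding such functions and in identifying the moves at which they cannot drop.

## 2. Height functions and pathfinding

### 2.1. Setup

Place the letters in cells indexed by $\mathbb Z/n$. The *site* $s$ is the gap between cells $s$ and $s+1$. We keep the circle fixed and move a *head* along the sites. A head at $p$ represents the string $x_px_{p+1}\ldots x_{p-1}$, and we mark it by a bar, as in $01|01$.

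The *height function* is defined up to an additive constant by $h(s)-h(s-1)=2x_s-1$. A site is a *peak*, a *valley*, *rising* or *falling* if its two letters are $10$, $01$, $11$ or $00$ respectively. Rising and falling sites are called *straight*. The circle is *sorted* if it has only one peak.

| Strings | Circle with a head |
|---|---|
| $L$, $R$ | *shift*: move the head to a neighbouring site |
| $X$ | *swap*: lower the peak, or raise the valley, at the head by $2$ |
| $e$ | sorted circle, head one step to the right of the peak |

Exchanges of equal letters do nothing and are ignored. We write $\|s\|$ for the distance from $s$ to $n\mathbb Z$.

**Mirror symmetry.** Reflecting the graph of $h$ left to right preserves $\operatorname{len}$ whenever the circle is unsorted. Indeed, the last swap of a solution leaves the head at the peak or at the valley of a sorted circle. From there $1$ or $m-1$ shifts remain, and reflection preserves both situations. Sorted circles have $\operatorname{len}\le m\le M$, so we disregard them in Section 3.

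### 2.2. Sorting two arcs

For a word $A$, let $\operatorname{inv}A$ count the pairs in which a $1$ precedes a $0$, and let $\operatorname{coinv}A$ count the pairs in which a $0$ precedes a $1$.

Cut the circle at two sites into arcs $A$ and $B$. We sort $A$ into the form $0\ldots01\ldots1$ and $B$ into the form $1\ldots10\ldots0$. This sorts the circle and takes
$$S=\operatorname{inv}A+\operatorname{coinv}B$$
swaps. The height $T$ of the final peak is the height of the left end of $B$ plus the number of ones in $B$.

The following moves are *regular*:

- in $A$, uphill shifts and swaps at interior peaks;
- in $B$, downhill shifts and swaps at interior valleys.

All other shifts are *wrong*.

The *core* of $A$ is the closed interval of sites left after deleting its leading zeros and trailing ones. The core of $B$ is obtained by deleting its leading ones and trailing zeros. A core contains every interior peak and valley of its arc. For a sorted arc it is a single site, the *junction*.

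**Proposition 2.1.**

(a) *From any site of the core of an arc, regular moves sort that arc and leave the head at its junction. From the junction of $A$, either end of $A$ can be reached by regular moves.*

(b) *Suppose the head is in $B$, either at an interior valley or just before a $0$. Then it can reach the right end of $B$ by regular moves without moving left. We call this a* drift.

(c) *Consider a procedure that sorts both arcs by regular moves and $\nu$ wrong shifts, reaches the final peak, and then makes one more shift to $e$. Let $p$ be the starting site and $h$ the initial height function. If the procedure starts in $A$ and passes into $B$ at the cut $c$, its length is*
$$3S+2h(c)-h(p)-T+1+2\nu. \tag{1}$$
*If it starts in $B$, enters $A$ at $c'$ and returns to $B$ at $c$, its length is*
$$3S+h(p)+2h(c)-2h(c')-T+1+2\nu. \tag{2}$$

**Proof.** (a) If $A$ is unsorted, the word on its core begins with $1$ and ends with $0$. So the head can climb to an interior peak. A swap there decreases $\operatorname{inv}A$ and leaves the head at an interior valley, hence in the core again. Repeat until $A$ is sorted. The head is then at the junction, and both ends are uphill. The argument for $B$ is dual.

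(b) Before a $0$, shift right. At a valley, swap and then shift right. After either step the head is preceded by a $0$, so one of the two rules applies again.

(c) While the head is in $A$, each regular move lowers the current value of $3S-h(\text{head})$ by one, and each wrong shift raises it by one. In $B$ the same holds for $3S+h(\text{head})$. The heights of the cuts never change. Summing over the stages gives (1) and (2). ∎

## 3. God's number

### 3.1. Two families of long elements

Let $m=2q\ge6$. Let $y$ be a height function of period $m$ with values in $\{\ell-1,\ell,\ell+1\}$. We define two types of configurations with the head at $p$.

- **Type $\tau=0$.** The height function is $y$, it has no valley at height $\ell$, and $y(p)=\ell-1$.
- **Type $\tau=1$.** The valleys of $y$ at height $\ell$ are exactly $p$ and $p+m$, and the configuration is obtained from $y$ by the swap at $p$.

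An excursion from height $\ell-1$ with no valley at height $\ell$ spells $10$ or $1100$. Reading to the right from the head, the two types therefore spell $ww$ with $w\in\mathcal W_m$, and $000\,w\,110100\,w\,111$ with $w\in\mathcal W_{m-6}$. These are the strings of Theorem 2. Since $|\mathcal W_{2k}|=F_{k+1}$, their number is $F_{q+1}+F_{q-2}=2F_q$. The alternating string has type $0$.

### 3.2. Lower bound

**The potential.** Fix any sequence of moves ending at $e$. Number the sites and normalize the heights so that the final height function is
$$g(s)=\frac m2-\|s\|.$$
The head finishes at site $1$. We have $g(s+m)=-g(s)$, and $h(s)-g(s)$ is an even integer at all times. For a configuration with heights $h$ and head $p$, put
$$\varphi_s=\frac{|h(s)+g(s)|-|h(s)-g(s)|}{2},\qquad \Psi=\frac12\sum_s|h(s)-g(s)|-\sum_{s\ne p}\varphi_s .$$
Thus $|\varphi_s|=\min(|h(s)|,|g(s)|)$, and $\varphi_s$ has the sign of $h(s)g(s)$.

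A swap changes only $h(p)$, so it changes $\Psi$ by $\pm1$. A shift from $s'$ to $s$ changes $\Psi$ by $\varphi_s-\varphi_{s'}$. Exactly one of the integers $h+g$ and $h-g$ differs between these two sites, and it differs by $2$. So this change lies in $\{-1,0,1\}$.

Define the *loss* of a move as $1$ plus the change of $\Psi$. Losses are nonnegative. Since $\sum_s|g(s)|=\lceil m^2/2\rceil$ and $g(1)=m/2-1$,
$$\text{number of moves}=\Psi_{\rm start}+\Big\lceil \frac{m^2}2\Big\rceil-\frac m2+1+\text{total loss}. \tag{3}$$

A move of loss $2$ is a *fault*, located at the site where it leaves the head. A site is *settled* when $h(s)=g(s)$. A shift from $s'$ to $s$ is *outward* if $|g(s)|=|g(s')|+1$.

**Proposition 3.1.**

(a) *If $s$ is settled at some moment and the head later makes an outward shift to $s$, then a fault occurs at $s$.*

(b) *Suppose $g(c)=0$, the site $c$ is initially settled, and the head shifts from $s$ to $c$. Then either a fault occurs at $c$, or $s$ is settled at that moment.*

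**Proof.** A swap at a settled site is a fault. So we may assume that the site of arrival is still settled. In (a) we then have $\varphi_s=|g(s)|\ge\varphi_{s'}+1$, and the shift is a fault. In (b) we have $\varphi_c=0$ and $|h(s)|=|g(s)|=1$, so the shift is a fault unless $h(s)=g(s)$. ∎

**Proposition 3.2.** *If $m=2q\ge6$ and $x$ has type $0$ or $1$, then $\operatorname{len}(x)\ge M+2$.*

**Proof.** Take a shortest solution of $x$. If $\tau=1$, put the swap at $p$ in front of it. The resulting sequence has $\operatorname{len}(x)+\tau$ moves and starts from $y$, with $y(p)=\ell-1+\tau$.

At the start $\varphi_{s+m}=-\varphi_s$, so $\sum_s\varphi_s=0$. Pairing $s$ with $s+m$ also gives
$$\frac12\sum_s|y(s)-g(s)|=\sum_{s\bmod m}\max(|y(s)|,|g(s)|)=q^2+E,$$
where $E=\sum_{s\bmod m}\max(0,|y(s)|-|g(s)|)$. Let $f$ be the number of faults, and let $\varphi_p$ denote its value at the start. By (3),
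$$\operatorname{len}(x)\ge M+1+N,\qquad N=E+\varphi_p-\tau+2f .$$
We must show that $N\ge1$. We always have $\varphi_p-\tau\ge-|\ell|-1$, so $E\ge|\ell|+2$ suffices. The zeros of $g$ are $\pm q$. The value $y(q)$ is even and the values $y(q\pm1)$ are odd.

*Case $|\ell|\ge3$.* The sites $q-1,q,q+1$ give $E\ge3|\ell|-4\ge|\ell|+2$.

*Case $\ell=-2$.* Here $y(q)=-2$. If $y(q-1)$ or $y(q+1)$ equals $-3$, then $E\ge4$. Otherwise $q$ is a valley at height $\ell$. Then $\tau=1$ and $p=\pm q$, so $\varphi_p=0$ and $N\ge2-1=1$.

In the remaining cases $y\ge-2>g(m)$, so the head must visit site $m$. Afterwards, on its way to site $1$, it makes an outward shift to one of the sites $\pm(q-1)$, where $g=1$. Call this the *return shift*.

*Case $\ell=2$.* If $y(q-1)$ or $y(q+1)$ equals $3$, then $E\ge4$. Otherwise both sites $\pm(q-1)$ are initially settled, and the return shift forces a fault. Hence $N\ge2-3+2=1$.

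*Case $\ell=1$.* Again both sites $\pm(q-1)$ are initially settled, and there is a fault at one of them. We have $\varphi_p-\tau=0$ unless $\tau=1$ and $g(p)<0$. In that situation $\varphi_p-\tau=-2$, but the initial swap is a second fault. So $N\ge2$.

It remains to treat $\ell\in\{0,-1\}$, where $y(p)\le0$. Suppose first that $y(p)\ge g(p)$, so that $\varphi_p=-y(p)$. For $\tau=0$ this gives $N\ge1$. For $\tau=1$ the initial swap is a fault, and again $N\ge1$. So assume $g(p)\ge y(p)+2\ge\ell+1$. The two sides of the circle play symmetric roles below.

*Case $\ell=0$.* We need one fault. Suppose there is none. The sites $\pm q$ are settled, and the head starts where $g\ge1$. Say it first reaches the level $g=-1$ at $q+1$. It has then shifted from $q-1$ to $q$, so $q-1$ has been settled, by Proposition 3.1(b). By Proposition 3.1(a), the site $q+1$ was not initially settled, so $y(q+1)=1$. By periodicity $y(1-q)=1$, so $1-q$ was initially settled. The return shift now forces a fault, a contradiction.

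*Case $\ell=-1$.* The sites $\pm(q+1)$ are initially settled and the head starts where $g\ge0$. So a fault occurs at one of them. If $y(q)=-2$, then $E\ge2$ and $N\ge2$. Otherwise $y(q)=0$, and a second fault will suffice.

Say the head first reaches the level $g=-2$ at $q+2$. If $y(q+2)=-2$, there is a fault at that site. Otherwise $q+1$ is a valley at height $\ell$. Then $\tau=1$ and $p=1-q$, and the initial swap settles $1-q$. On its way to $q+2$ the head shifts from $q-1$ to $q$. Hence either there is a fault at $q$, or $q-1$ has been settled too. In the latter case the return shift forces a fault. ∎

**Proposition 3.3.** *If $m=2k+1\ge5$, then $\operatorname{len}(0101\ldots01)\ge\lfloor M\rfloor+2=3k^2+2k+2$.*

**Proof.** The initial heights are $u\pm\frac12$ for an integer $u$, and $h(p)=u-\frac12$. The averages of $g$ over the two ends of a cell run through $-k,\dots,k$, each value twice.

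At the two ends of a cell, the values of $h-g$ are even and differ by at most $2$, so they do not have opposite signs. Therefore
$$\frac12\sum_s|h(s)-g(s)|=\sum_{i=-k}^k|u-i|=:k^2+k+E .$$
Here $E=0$ for $u=0$, and $E\ge3|u|-2$ otherwise.

The values of $h+g$ are odd. They have opposite signs, namely $\pm1$, at the ends of at most two cells. The same computation gives $\frac12\sum|h+g|\le k^2+k+E+1$. Hence $\sum_s\varphi_s\le1$. Writing $W$ for the total loss of a shortest solution, (3) yields
$$\operatorname{len}\ge3k^2+2k+\tfrac12+E+\varphi_p+W .$$
We need $E+\varphi_p+W\ge\frac32$. For $|u|\ge2$ this follows from $\varphi_p\ge-|u|-\frac12$.

Let $|u|\le1$. The four sites with $g=u\pm\frac12$ are initially settled. Site $m$ is not settled, so the head visits it.

- If $u=1$, then $\varphi_p\ge-\frac12$. The way back to site $1$ forces a fault at the level $g=\frac32$.
- If $u=-1$ and $g(p)<0$, then $E+\varphi_p\ge\frac32$. If $u=-1$ and $g(p)>0$, then $E+\varphi_p\ge-\frac12$, and the way to site $m$ forces a fault at the level $g=-\frac32$.
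- If $u=0$, a fault suffices, so assume the four sites stay settled. Each has $\varphi_s=\frac12$, so every shift between the levels $g=\pm\frac12$ has loss $1$. If $g(p)<0$, then $\varphi_p=\frac12$ and at least one such shift occurs. If $g(p)>0$, then $\varphi_p=-\frac12$ and at least two occur. ∎

### 3.3. Upper bound and the algorithm

The algorithm compares two plans in which the arcs are sorted in opposite directions. Their total length is at most $2M+5$, apart from one degenerate case that is handled directly.

**Three plans.** Choose a valley, the *anchor*. Number it $0$ and set $h(0)=0$. A site $0<c<n$ cuts the circle into $P=[0,c]$ and $Q=[c,n]$. Let $P$ have $m/2+a$ zeros and $m/2+b$ ones, so that $h(c)=b-a$. Put
$$S_1=\operatorname{inv}P+\operatorname{coinv}Q,\qquad S_2=\operatorname{inv}Q+\operatorname{coinv}P .$$
Then $S_1+S_2=m^2/2+2ab$. Suppose the head is in $Q$, at height $r$.

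*Plan I.* Assume that $c$ is followed by $0$, and that the head can reach the anchor by regular moves in $B=Q$ without disturbing that letter. Go to the anchor, sort $A=P$, climb to $c$, and sort $Q$. By (2), with $T=m/2-a$, the length is
$$I=3S_1+r+2b-a-\tfrac m2+1 .$$

*Plan J.* Assume that $c$ is preceded by $1$ and that the head is in the core of $A=Q$. Sort $Q$, climb to $c$, and sort $B=P$. By (1), with $T=m/2+b$, the length is
$$J=3S_2-r-2a+b-\tfrac m2+1 .$$

*Plan K.* Assume that $Q$ ends in $00$ or in $010$. Transfer the suffix $0$ or $10$, respectively, from $Q$ to the front of $P$. Call the shortened arc $A$ and the lengthened arc $B$. Then $S=S_2+2b$ and $T=m/2+b+1$. Sort $A$, leave it at its right end, and sort $B$. In the first case the cut has height $1$ and no wrong shift is needed. In the second case it has height $0$, and one wrong shift reaches the core of $B$. For a head in the core of $A$, (1) gives in both cases
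$$K=3S_2+5b-r-\tfrac m2+2+2\varepsilon$$
with $\varepsilon=0$. We also allow the starting positions $00|1$ and $01|01$, where the last $1$ shown follows the anchor. One shift brings the head to the right end of $A$, which is in its core. The formula then holds with $\varepsilon=0$ for $00|1$ and $\varepsilon=1$ for $01|01$.

For a common cut $c$ we obtain
$$I+J=2M+\tfrac72+6\big(a+\tfrac12\big)\big(b-\tfrac12\big), \tag{4}$$
$$I+K=2M+3+2\varepsilon+6ab+7b-a. \tag{5}$$

A *long run* is a maximal block of at least two equal letters. The head *touches* a run if one of its two adjacent letters belongs to it.

**Proposition 3.4.** *For $m\ge3$, every string has $\operatorname{len}(x)\le\lfloor M\rfloor+2$.*

**Proof.** Up to mirror symmetry, one of the following holds.

- (α) The head touches a long run of zeros. The anchor is the right end of this run.
- (β) The head is at $01|01$. The anchor is the next site to the right.
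- (γ) The head is at $10|10$. The anchor is the next valley strictly to the right.

In each case the anchor is preceded by $00$ or $010$. If $Q$ contains a $1$, the head lies in the core of $A=Q$. The drift to the anchor involves no swap in (α) and (β), and only the swap at the head in (γ).

Count letters from the anchor. Let $c^*$ be the peak at the end of the run containing the $(\lfloor m/2\rfloor+1)$-th one. At $c^*$ we have $b\ge\frac12$.

*Case 1: $a\le-\frac12$ at $c^*$.* Take $c=c^*$. Plans I and J both apply, and (4) gives $I+J\le2M+\frac72$, with two exceptions.

The first exception is $Q=0^t$. Then $t\ge\lfloor m/2\rfloor+1$. The last run of ones has length at least $\lceil m/2\rceil\ge2$, so we are in (α). Also $\operatorname{inv}P\le(m-t)\lfloor m/2\rfloor$. Walk to the anchor, sort $P$ in $3\operatorname{inv}P-(m-t)$ regular moves, and walk $m-1$ steps from the junction to reach $e$. This takes at most
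$$2t-1+3(m-t)\lfloor m/2\rfloor\le\lfloor M\rfloor+1$$
moves. The last inequality is an equality at $t=\lfloor m/2\rfloor+1$, and its left side decreases in $t$.

The second exception is (γ) with $Q=010^t$, where the drift disturbs the first letter of $Q$. One swap turns this into the first exception, so $\operatorname{len}(x)\le\lfloor M\rfloor+2$.

*Case 2: $a\ge0$ at $c^*$.* Let $c$ be the site just before the $\lceil m/2\rceil$-th zero. Then $b\le0$, so $Q$ has at least two ones, and Plans I and K apply.

If $m$ is odd, then $a=-\frac12$ and $b\le-\frac12$, so (5) is at most $2M+\frac72$.

If $m$ is even, then $a=-1$ and
$$I+K=2M+4+2\varepsilon+b. \tag{6}$$
For $b<0$ this is at most $2M+5$. For $b=0$ we have $c=m-1$ and $h(m)=0$. If site $m$ is followed by $0$, cut at $m$ instead; then $I+K=2M+3+2\varepsilon$. Otherwise $m$ is a valley. Use Plan I with the cut $m-1$ and Plan J with the cut $m+1$. The values $S_1$ at $m-1$ and $S_2$ at $m+1$ equal their values at $m$, so $I+J=2M+4$.

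In every non-exceptional case, one of two plans has length at most $\lfloor M+\frac52\rfloor=\lfloor M\rfloor+2$. ∎

Propositions 3.2–3.4, together with the values of $d_6$ and $d_8$, prove Theorem 1.

### 3.4. There are no other longest elements

Let $m=2q\ge6$ and $\operatorname{len}(x)=M+2$. Then every plan has length at least $M+2$. We show that $x$ has type $0$ or $1$. Put
$$D(s)=h(s)-h(s+m).$$
This is an even integer, and $D(s+m)=-D(s)$. If $D(c)=0$, put
$$\sigma(c)=\frac12\sum_{c-m<s<c}D(s).$$
Cut the circle at $c-m$ and $c$. Then $T=h(c)+q$. Counting inversions as areas under $h$, we get $S=q^2+\sigma(c)$ when $A=[c-m,c]$, and $S=q^2-\sigma(c)$ when $B=[c-m,c]$.

The next two claims will also be used in mirror form.

**Claim A.** *Suppose the head touches a long run of zeros ending at the valley $v$. Then $v+m$ is a valley, $D(v)=0$, and $h(p)-h(v)=3\sigma(v)$.*

**Proof.** Follow the proof of Proposition 3.4 in situation (α), where $\varepsilon=0$. Every branch gives $\operatorname{len}(x)\le M+1$, except the one in which the site opposite the anchor is a valley of the same height. There (6) equals $2M+4$, so $K=M+2$. Since $K=3(q^2+\sigma(v))-r-q+2$, we get $r=3\sigma(v)$. ∎

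**Claim B.** *Let $D(c)=0$ and $c-m<p<c$.*

(i) *Suppose the head is at a peak or a valley. If $c$ and $c-m$ are both peaks, both rising or both falling, then*
$$\operatorname{len}(x)\le M+1+3\sigma(c)+h(c)-h(p).$$

(ii) *Suppose the head is at a valley or just before a $0$. Suppose also that either $c$ is rising, or $c$ and $c-m$ are peaks, $c+1$ is a valley and $p\ne c-m+1$. Then*
$$\operatorname{len}(x)\le M+3-3\sigma(c)+h(p)-h(c).$$

**Proof.** (i) Take $A=[c-m,c]$. The head is in its core. The arc $B$ begins with $0$ or ends with $1$, so one of its ends is in its core. Apply (1) with $\nu=0$.

(ii) Take $B=[c-m,c]$ and drift to $c$.

If $c$ is rising, then $A$ begins with $1$, and after the drift $B$ ends in $10$. Sort $A$ and return to $c$. One wrong shift then reaches the core of $B$.

In the other case $A$ begins with $01$, and one wrong shift reaches its core. Sort $A$ and leave it at $c+m$. The first letter of $B$ is still $0$, so the head is in the core of $B$.

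In both cases apply (2) with $\nu=1$. ∎

Call a peak $c$ *high* if $D(c)>0$. The *hill* of a peak is the set of sites strictly between its two neighbouring valleys. The function $D$ does not decrease along an uphill walk. So any climb from a site with $D>0$ ends at a high peak.

**Step 1. If $c$ is a high peak, then the head lies on its hill and touches a long run.**

Walk downhill from $c-m$ to a valley, and take this valley as the anchor. The arc $[c-m,c]$ has at least $q+1$ ones and at most $q-1$ zeros. Each step of the walk adds a $1$ to this arc or removes a $0$. Thus the cut $c$ has $a\le-1$ and $b\ge1$. The right side of (4) is $2M+2$ for $(a,b)=(-1,1)$, and at most $2M-1$ otherwise. Reflection exchanges $P$ and $Q$ and replaces $(a,b)$ by $(-b,-a)$. We may therefore assume that the head is in $Q$.

Suppose the head is not on the hill of $c$. Then Plan J applies. For Plan I, a head at a rising site first descends to the valley on its left, and then drifts. Plan I must fail, because $I+J<2M+4$. This happens only if the drift starts at a valley at $c+1$.

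If the run of ones after $c+1$ were long, Claim A would give $D(c)=0$. So $Q$ begins with $010$ and $p=c+1$. Now Plan I works with one wrong shift on re-entering $Q$, and $(I+2)+J\le2M+4$. This forces $(a,b)=(-1,1)$ and $J=M+2=3q^2-q+2$. But then $r=1$ and $J=3S_2-q+3$, which is impossible modulo $3$.

So the head is on the hill. If it touches no long run, then $p=c$ and the head is at $01|01$. Either of $P$ and $Q$ can then serve as $A$: enter its core with one wrong shift, sort it, and leave at $c$. By (1), the two lengths add up to the right side of (4) plus $4-2(b-a)$. This is at most $2M+2$, a contradiction.

**Step 2. There is a height function $y$ of period $m$, with a valley at $p$, such that either $h=y$ or $h$ is obtained from $y$ by the swap at $p$.**

Suppose first that $D\equiv0$. By Claim A, a head that touches a long run is at a valley. If the head is at $01|01$, then Claim B(i) with $c=p+2$ gives $\operatorname{len}(x)\le M+1$. So the head is at a valley.

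Now suppose that $D\not\equiv0$. Hills are disjoint, so by Step 1 there is exactly one high peak $c$. By symmetry, assume that the head touches the long run $0^t$ from $c$ to the valley $v=c+t$. Put $\sigma=\sigma(v)$. By Claim A, $v-m$ is a valley and
$$3\sigma=h(p)-h(v)\le t .$$

Every site with $D>0$ lies on the hill of $c$. (A valley with $D>0$ would give two high peaks.) This hill is contained in $(v-m,v)$. Since $D(s+m)=-D(s)$, it follows that $D\ge0$ on $[v-m,v]$.

Let $c-j$ be the last site before $c$ with $D=0$. Then $h(c-j)=h(c)-j$ and $\sigma\ge j\ge1$. Also $D$ vanishes on $[v-m,c-j]$, because it does not decrease on the way up to $c$. In particular,
$$h(c-j+m)-h(v)=t-j\ge2j\ge2 .$$

Let $z+1$ be the first site after $v$ at height $h(v)+t-j$. Then $z$ is rising and $v<z<c-j+m$. Hence $D(z)=0$ and $\sigma(z)=\sigma$. Claim B(ii) gives
$$M+2\le M+3-3\sigma+3\sigma-(t-j-1),$$
so $t-j\le2$. Together with $t\ge3\sigma\ge3j$, this forces $j=\sigma=1$ and $t=3$. Thus $p=c$, $D(c)=2$, and $D$ vanishes outside $\{c,c+m\}$. Lowering the peak $c$ produces the required $y$.

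**Step 3. The function $y$ has the shape described in Section 3.1.**

Let $\tau=0$ if $h=y$, and $\tau=1$ otherwise. Define $\ell$ by $y(p)=\ell-1+\tau$, so that $h(p)=\ell-1+3\tau$.

Call a site *ordinary* if it is not congruent to $p-1$, $p$ or $p+1$ modulo $m$. At an ordinary site the two adjacent letters are the same for $h$ and $y$. If its representative $c$ is chosen in $(p,p+m)$, then $\sigma(c)=\tau$. Claim B and its mirror form give, for ordinary $c$:

- if $c$ is not a valley of $y$, then $y(c)\ge\ell$;
- if $c$ is straight, or is a peak adjacent to a valley, then $y(c)\le\ell$.

Also $y(p\pm1)\ge\ell$. So all sites other than valleys have height at least $\ell$, and $y\ge\ell-1$ everywhere.

We use one more observation. If $s\not\equiv p$ and neither neighbour of $s$ is a valley, then one of these neighbours is ordinary. Otherwise $s-1\equiv p+1$ and $s+1\equiv p-1$, and $m$ would divide $4$.

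Suppose $y$ has a peak of height at least $\ell+2$. It is ordinary, so by the second rule both its neighbours are straight. One of them is ordinary and has height above $\ell$, a contradiction. Hence $y\le\ell+1$.

Finally, suppose $s\not\equiv p$ is a valley at height $\ell$. Its neighbours are peaks at height $\ell+1$. One of them is ordinary, which again contradicts the second rule.

So $x$ has type $\tau$. With Proposition 3.2 and the count in Section 3.1, this proves Theorem 2. ∎

## 4. Growth

### 4.1. Three moves per swap

**Proof of Theorem 3.** For a cell $j$, put $G_j=\sum_{i:\,x_i=1}\|i-j\|$. Always $G_j\ge\lfloor m^2/4\rfloor$, with equality when the ones form a block centred at $j$. An exchange of neighbours changes $G_j$ by at most one.

Take $A$ to consist of the cells $j-m+1,\dots,j$, and $B$ of the others. Every regular swap lowers $G_j$ by one, so $S\le G_j-\lfloor m^2/4\rfloor$. Consequently
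$$\mu(x)=\min_jG_j-\lfloor m^2/4\rfloor, \tag{7}$$
and $S=\mu(x)$ for a minimizing $j$.

*Upper bound.* Walk to the core of $A$, sort $A$, walk to the core of $B$, sort $B$, and shift once. Each walk takes at most $m$ shifts. The junction of $A$ is no higher than the site where its sorting begins, so that sorting takes at most $3\operatorname{inv}A$ moves. Likewise, sorting $B$ takes at most $3\operatorname{coinv}B$ moves. The total is at most $3\mu+n+1$.

*Lower bound.* Go from the head to cell $j$ the short way round. Let $H_j$ be the number of ones minus the number of zeros met, including cell $j$ itself. Then $|H_j|\le m$. Put
$$\Phi=\min_j(3G_j+H_j).$$
We claim that no move increases $\Phi$ by more than one. Let $j$ be a minimizer before the move.

- A swap that moves a $1$ towards $j$ changes $3G_j+H_j$ by $-3+2$. The opposite swap changes it by $3-2$.
- A shift across any cell other than $j+m$ changes $H_j$ by at most one.
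- Consider a shift across cell $j+m$. The cells $j$ and $j+m$ separate two arcs of $m-1$ cells, and the head passes from one to the other. Let the new arc have $\Delta$ more ones than the old one. Then $H_j$ increases by $2\Delta$, which is harmless if $\Delta\le0$. If $\Delta\ge1$, replace $j$ by its neighbour in the new arc. This changes $G$ by $-\Delta+x_j-x_{j+m}$ and $H$ by $1-2x_j$. The total change is $1-\Delta+x_j-3x_{j+m}\le1$.

Moves are reversible, so $\operatorname{len}(x)\ge\Phi(x)-\Phi(e)\ge3\mu(x)-2m$.

*The strings $c_n$.* The string $c_n$ contains $\lfloor m/2\rfloor$ antipodal pairs of ones. Each pair contributes $m$ to every $G_j$. By (7),
$$\mu(c_n)\ge m\lfloor m/2\rfloor-\lfloor m^2/4\rfloor=\lfloor n/4\rfloor^2 .\qquad∎$$

### 4.2. The limit law

**Proof of Theorem 4.** Substituting $x_i=\frac12(1+h(i)-h(i-1))$ and summing by parts gives
$$G_j=\frac{m^2}2-\frac12\sum_{s=j}^{j+m-1}\big(h(s)-h(s+m)\big).$$
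By Theorem 3 and (7), uniformly in $x$,
$$\operatorname{len}(x)=\frac3{16}n^2-\frac32\max_j\sum_{s=j}^{j+m-1}\big(h(s)-h(s+m)\big)+O(n). \tag{8}$$

Normalize $h(0)=0$. Then $h$ is a simple random walk conditioned on $h(n)=0$. By the conditioned invariance principle [10], the linear interpolation of $t\mapsto n^{-1/2}h(nt)$ converges in law to $\beta$ in $C[0,1]$. The functional $\max_\theta Y(\theta)$ is continuous in the uniform norm, and replacing the sums in (8) by integrals costs $O(n)$. This proves convergence in distribution.

For integers $k\ge1$, the reflection principle gives
$$\mathbb P(\max|h|\ge k)\le2\binom n{m+k}\Big/\binom nm\le2e^{-k^2/n}.$$
The maximum in (8) is at most $n\max|h|$ in absolute value. Hence all moments converge.

Since $Y(\theta+\frac12)=-Y(\theta)$, we have $\max Y\ge|Y(0)|$, and $Y(0)$ is a nondegenerate Gaussian variable. So the limit is nondegenerate and is supported on a half-line. By the convergence of types theorem [11, Theorem 14.2], any nondegenerate limit under another affine normalization is an affine image of this one. A Gumbel law, skewed in either direction, is supported on the whole line. It is therefore not such a limit. ∎

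### 4.3. Open questions

We have not classified the longest strings for $n\equiv2\pmod4$. By [1], their numbers for $n=6,10,\dots,30$ are $1,4,11,14,32,49,99$. We have also not determined God's number for unequal numbers of zeros and ones, or the largest distance between two arbitrary vertices of the coset graph.

## References

[1] A. Chervov, M. Obozov, A. Soibelman et al., *CayleyPy RL: Pathfinding and reinforcement learning on Cayley graphs*, Adv. Theor. Math. Phys. 30 (2026), no. 1; arXiv:2502.18663.

[2] A. Chervov et al., *CayleyPy Growth: Efficient growth computations and hundreds of new conjectures on Cayley graphs*, arXiv:2509.19162.

[3] G. Antiufeev, *A lower bound for the diameter of Cayley graph of the symmetric group $S_n$ generated by $(12)$, $(12\dots n)$, $(1n\dots2)$*, arXiv:2601.08715.

[4] A. Yu. Zubov, *Circular inversions of permutations and their use in sorting problems* (in Russian), Prikl. Diskretn. Mat. 31 (2016), 13–31.

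[5] R. M. Adin, N. Alon and Y. Roichman, *Circular sorting*, arXiv:2502.14398.

[6] A. van Zuylen, J. Bieron, F. Schalekamp and G. Yu, *An upper bound on the number of circular transpositions to sort a permutation*, arXiv:1402.4867.

[7] Y. J. Pinzón Ardila, R. Clifford and M. Mohamed, *Necklace swap problem for rhythmic similarity measures*, in: String Processing and Information Retrieval, Springer, 2005.

[8] D. Bremner et al., *Necklaces, convolutions, and $X+Y$*, arXiv:1212.4771.

[9] D. B. Wilson, *Mixing times of lozenge tiling and card shuffling Markov chains*, Ann. Appl. Probab. 14 (2004), 274–325.

[10] T. M. Liggett, *An invariance principle for conditioned sums of independent random variables*, J. Math. Mech. 18 (1968), 559–570.

[11] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.
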